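\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}
\title{Asymptotic Solvability of Linear Quadratic Mean Field Games over Information Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
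For linear quadratic (LQ) mean field games (MFGs) with indefinite state weights, Liang, Wang and Zhang found that open-loop and closed-loop play under global information have the same solvability criterion and the same limit. We extend this result to information networks, in which a signal reaches different players at different times, or never, and open-loop and closed-loop signals may coexist. A closed-loop signal is the sender's state net of the mean field drift, and it is subject to a partial nestedness assumption. The equilibrium equations have uniformly bounded, stable solutions for all large populations if and only if a standard Riccati equation is solvable and a determinant condition holds. This condition involves the network only through the fraction of players that each signal has reached by each time. It yields exact Nash equilibria, whose rescaled responses we determine up to $O(1/N)$. An example shows that the criterion for global information does not suffice for every network. Finally, we consider open-loop play under arbitrary filtrations, assuming that the standard Riccati equation is solvable and the limit game is uniquely solvable. All approximate equilibria with vanishing error converge to the usual decentralized control if and only if two explicit operators have a common causal multiplier.
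\end{abstract}

\section{Introduction}

Mean field games, introduced in \cite{LL,HMC}, describe many weakly coupled players through a single limit problem. In the direct approach, one first solves the $N$-player game and then lets $N\to\infty$. The finite game depends on what each player observes, whereas the limit control uses only a player's own state. It is therefore important to know for which information patterns the finite games are solvable and lead to that control.

For LQ models, Huang and Zhou \cite{HZ} characterized the asymptotic solvability of the closed-loop game by an asymmetric Riccati equation; see \cite{HY,CS} for further work on the direct approach. The closest work to ours is that of Liang, Wang and Zhang \cite{LWZ}. They allow indefinite state weights and obtain one criterion for both the open-loop and the closed-loop game: the solvability of a standard and an asymmetric Riccati equation. In both games, the rescaled gains converge at rate $1/N$ to the same limit. Every player there has instantaneous global information. Under monotonicity-type assumptions, Cirant, Jackson and Redaelli \cite{CJR} compare these two patterns with a third, in which each player sees only its own state. Redaelli \cite{Red} gives horizon-uniform estimates for monotone closed-loop LQ games. Without monotonicity, Lacker \cite{La1,La2} identifies limits of approximate equilibria as weak MFG solutions, which may carry extra randomness.

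Between global and purely local information lie communication graphs, transmission delays and periodic announcements. The authors of \cite{LWZ} ask whether the agreement of open-loop and closed-loop limits is universal. In this paper we take up that question for these intermediate patterns, with the same dynamics and costs and with no monotonicity or smallness assumption. The contributions are as follows.
\begin{itemize}
\item For every sequence of partially nested networks, we give a necessary and sufficient condition for stable asymptotic solvability, together with $O(1/N)$ estimates (Theorem \ref{thm:main}). Stability need not be assumed if the networks are static or the dynamics are uncoupled. The condition does not depend on which signals are open-loop and which are closed-loop. For the complete network it becomes the criterion of \cite{LWZ}.
\item The condition does depend on who is informed. We give a convex game that is asymptotically solvable on every horizon under global information and under local information. When the players form two isolated groups of equal size, it has no open-loop equilibrium for $T>2$ and large $N$ (Proposition \ref{prop:ex}).
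\item Suppose that the standard Riccati equation is solvable and the limit game is uniquely solvable. We determine exactly when open-loop approximate equilibria converge to the decentralized control under all filtrations (Theorem \ref{thm:all}). If the players are coupled only through the terminal cost, the condition is a linear matrix inequality.
\end{itemize}

Several tools come from other settings. Partial nestedness is due to Ho and Chu \cite{HC}. Parametrizing strategies by their responses to disturbances, and treating the disturbances one at a time, is standard in cooperative control \cite{RL,LaLe}. The fraction of informed agents is the central quantity in sticky information models \cite{MR}. For static games, uniqueness under general information is studied in \cite{Rad,Ui,MU}, and we borrow from \cite{BM} the use of a Gaussian action recommendation as a signal. Multipliers are classical in stability theory \cite{ZF}.

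Section \ref{sec:form} formulates the problems. Section \ref{sec:finite} derives the equilibrium equations for fixed $N$, and Section \ref{sec:large} studies them as $N\to\infty$. Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

Notation: Let $\U=L^2(0,T;\mathbb R^m)$ and $\mathbb Y=L^2(0,T;\mathbb R^n)\oplus\mathbb R^n$, with norms $\|\cdot\|$ and inner products $\langle\cdot,\cdot\rangle$. A path $x$ is identified with $(x,x(T))\in\mathbb Y$. Operators act on matrix-valued functions column by column. We write $E_r$ for multiplication by $1_{[r,T]}$, with $E_\infty=0$, and $\U_r=E_r\U$. A bounded operator on $\U$ is \emph{causal} if it leaves every $\U_r$ invariant. The average of $a_1,\dots,a_N$ is $a^{(N)}$. Constants $C$ do not depend on $N$, on the player or on the time variables.

\section{Problem Formulation}\label{sec:form}

\subsection{The $N$-player game over a network}
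As in \cite{LWZ}, player $i\in\{1,\dots,N\}$ has state and cost
\begin{align}
dx_i&=(Ax_i+Gx^{(N)}+Bu_i)dt+\sigma dw_i,\qquad x_i(0)=x_{i0},\\
J_i&=\E\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\big)dt
+\E|x_i(T)-\Gamma_fx^{(N)}(T)-\eta_f|_{Q_f}^2 .
\end{align}
Here $|x|_Q^2=x^\top Qx$, $R>0$, and $Q,Q_f$ are symmetric and may be indefinite. Put $\Upsilon=BR^{-1}B^\top$.

\noindent\textbf{(A1)} The initial states $x_{i0}$ and the Brownian motions $w_i$ are mutually independent, $\E x_{i0}=\bar x_0$, and $\sup_i\E|x_{i0}|^2<\infty$.

Let $\omega_j(t)=x_{j0}-\bar x_0+\sigma w_j(t)$. An integral $\int H^s\,d\xi(s)$ is taken over $[0,T]$ and includes the initial term $H^0\xi(0)$.

\begin{definition}
An \emph{information network} consists of numbers $\lambda_j\in\{0,1\}$ and nondecreasing maps $\tau_{ij}:[0,T]\to[0,T]\cup\{\infty\}$ with $\tau_{ij}(s)\ge s=\tau_{ii}(s)$. Player $j$ emits the signal
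\[
\xi_j(s)=\omega_j(s)+\lambda_j\int_0^sBu_j(t)dt,
\]
and player $i$ receives $\xi_j(s)$ at time $\tau_{ij}(s)$. The network is \emph{static} if each $\tau_{ij}$ is either the identity or identically $\infty$. It is \emph{complete} if each $\tau_{ij}$ is the identity.
\end{definition}

If $\lambda_j=0$, the signal is open-loop: it reveals disturbances, and nobody can react to a deviation of player $j$. If $\lambda_j=1$, the signal is closed-loop. It is then equivalent to the path of
\[
dz_j=(Az_j+Bu_j)dt+\sigma dw_j,\qquad z_j(0)=x_{j0},
\]
which is the state net of the mean field drift. When $G=0$ we have $z_j=x_j$. For any $G$, the families $(z_j)_j$ and $(x_j)_j$ determine each other causally. The two patterns of \cite{LWZ} therefore correspond to the complete network with $\lambda\equiv0$ and with $\lambda\equiv1$. With the convention $\tau_{ij}(\infty)=\infty$, we assume partial nestedness:

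\noindent\textbf{(A2)} If $\lambda_j=1$, then $\tau_{ik}\le\tau_{ij}\circ\tau_{jk}$ for all $i,k$.

This is no restriction when $\lambda\equiv0$. It also holds whenever signals are relayed over a directed graph and $\tau_{ij}$ is the earliest arrival time. The links may be delayed, sampled or time-varying.

Let $\mathcal F^i_t$ be generated by the variables $\omega_j(s)$ with $\tau_{ij}(s)\le t$, and let $\mathscr U_i$ be the space of square-integrable $(\mathcal F_t^i)$-progressive controls. A \emph{kernel} is a family of bounded Borel maps $s\mapsto H^s_{ij}\in L^2(0,T;\mathbb R^{m\times n})$ with $H^s_{ij}(t)=0$ for $t<\tau_{ij}(s)$. An \emph{affine strategy} has the form $\gamma_i=k_i+\sum_j\int H_{ij}^s\,d\xi_j(s)$, where $k_i\in\U$ and $H$ is a kernel.

\begin{definition}
A profile $\gamma$ of affine strategies is a \emph{Nash equilibrium} if $J_i(\gamma)\le J_i(u_i,\gamma_{-i})$ for all $i$ and all $u_i\in\mathscr U_i$.
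\end{definition}

The other players keep their strategies, so they react to $u_i$ when $\lambda_i=1$. Appendix \ref{app:finite} shows that a deviating player learns nothing beyond $\mathcal F^i_t$ and its own past controls, which explains the choice of $\mathscr U_i$.

\noindent\textbf{Problem (P1).} Given a network for each $N$, decide when the games are asymptotically solvable, and find the asymptotic form of their equilibria.

\subsection{Arbitrary open-loop information}
Players may also receive noisy or payoff-irrelevant signals. An \emph{open-loop pattern} is any family of filtrations $(\mathcal F^i_t)$, on any probability space supporting (A1), such that $x_{i0}$ is $\mathcal F_0^i$-measurable and $w_i$ is an $(\mathcal F_t^i)$-Brownian motion. Player $i$ chooses a process in the corresponding space $\mathscr U_i$. A profile is an \emph{$\varepsilon$-Nash equilibrium} if no player can gain more than $\varepsilon$ while the other processes are held fixed.

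\noindent\textbf{Problem (P2).} Decide when all open-loop patterns lead to the same decentralized control.

\section{Main Results for the Finite Population}\label{sec:finite}

\subsection{The response system}
Let $\cQ=\mathrm{diag}(Q,Q_f)$ and $\boldsymbol\Gamma=\mathrm{diag}(\Gamma,\Gamma_f)$ act on $\mathbb Y$. Define $\phi_s,\psi_s:\mathbb R^n\to\mathbb Y$ and $\cS,\cT:\U\to\mathbb Y$ by
\begin{gather*}
\phi_s=1_{[s,T]}e^{A(\cdot-s)},\qquad
\psi_s=(I-\boldsymbol\Gamma)1_{[s,T]}e^{(A+G)(\cdot-s)}-\phi_s,\\
\cS u=\int_0^T\phi_sBu(s)ds,\qquad \cT u=\int_0^T\psi_sBu(s)ds .
\end{gather*}
Put $f=(\phi_0+\psi_0)\bar x_0-(\eta,\eta_f)$. Solving the equations for $x_i-x^{(N)}$ and $x^{(N)}$ gives
\begin{equation}\label{eq:cost}
J_i=\E\langle u_i,Ru_i\rangle+\E\langle e_i,\cQ e_i\rangle,\qquad
e_i=\cS u_i+\cT u^{(N)}+f+\sum_j\int\Big(\delta_{ij}\phi_s+\frac{\psi_s}N\Big)d\omega_j(s).
\end{equation}
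We describe a profile by its outcome
\begin{equation}\label{eq:outcome}
u_i^*=\mu_i+\sum_j\int U_{ij}^s\,d\omega_j(s),
\end{equation}
where $\mu_i\in\U$ and $U$ is a kernel. Thus $U_{ij}^s$ is the response of player $i$ to an impulse in $x_j$ at time $s$. Set
\begin{equation}\label{eq:react}
\cV_{ij}h=\int_0^TU_{ij}^sBh(s)ds,\qquad
\cR_i=\lambda_i\sum_{k\ne i}\cV_{ki}(I+\cV_{ii})^{-1},\qquad
\cS_i=\cS+\frac1N\cT(I+\cR_i).
\end{equation}
The inverse exists because $\cV_{ii}$ is a Volterra operator. The \emph{response system} is
\begin{subequations}\label{eq:resp}
\begin{align}
&R\mu_i+\cS_i^*\cQ(\cS\mu_i+\cT\mu^{(N)}+f)=0,\label{eq:respa}\\
&E_{\tau_{ij}(s)}\big(RU_{ij}^s+\cS_i^*\cQ e_{ij}^s\big)=0,\qquad
e_{ij}^s\triangleq\cS U_{ij}^s+\delta_{ij}\phi_s+\frac1N\Big(\cT\sum_kU_{kj}^s+\psi_s\Big),\label{eq:respb}
\end{align}
\end{subequations}
for all $i,j$ and $s\in[0,T]$. It is nonlinear in $U$ through the reactions $\cR_i$.

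\begin{theorem}\label{thm:finite}
Assume (A1) and (A2). Let $(\mu,U)$ solve \eqref{eq:resp}, and suppose that $R+\cS_i^*\cQ\cS_i\ge0$ for all $i$. Then the equations
\begin{equation}\label{eq:strategy}
\gamma_i=\mu_i+\sum_j\int U_{ij}^s\big(d\xi_j(s)-\lambda_jB\gamma_j(s)ds\big)
\end{equation}
define affine strategies, which form a Nash equilibrium with outcome \eqref{eq:outcome}.
\end{theorem}
\textbf{Proof} See Appendix \ref{app:finite}. \done

\subsection{Discussion}\label{sec:disc3}
System \eqref{eq:resp} takes the place of the two Riccati systems in \cite{LWZ}. The equilibria constructed there satisfy the first-order conditions from every initial time and state. Their impulse responses therefore solve \eqref{eq:resp} for the complete network, and $U_{ij}^s(s)$ is the feedback gain at time $s$. Like those Riccati systems, \eqref{eq:respb} imposes optimality after an impulse in any direction, whether or not the noise excites it. We make no claim about closed-loop equilibria that do not solve \eqref{eq:resp}.

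\section{Main Results for the Large Population}\label{sec:large}

We first introduce the limit equations. The standard Riccati equation is
\begin{equation}\label{eq:P1}
\dot P_1=P_1\Upsilon P_1-P_1A-A^\top P_1-Q,\qquad P_1(T)=Q_f .
\end{equation}
Suppose that it is solvable on $[0,T]$. Let $A_1=A-\Upsilon P_1$, with transition matrix $\Phi$. For a measurable $\theta:[0,T]\to[0,1]$, consider
\begin{equation}\label{eq:bvp}
\left\{\begin{aligned}
\dot y&=(A_1+G)y+(1-\theta)\Upsilon P_1\zeta-\theta\Upsilon p,\\
\dot\zeta&=A\zeta+Gy,\\
\dot p&=-A_1^\top p-(P_1G-Q\Gamma)y,\qquad p(T)=-Q_f\Gamma_fy(T).
\end{aligned}\right.
\end{equation}
Here $\theta(t)$ is the fraction of players who know of an impulse by time $t$. After rescaling, $y$ is the response of the mean and $\zeta$ is that of an uninformed player's state. Let $X_\theta(t)$ be the $2n\times2n$ matrix taking $(y,\zeta)(T)$ to $(y,\zeta)(t)$, and put
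\[
\Delta(\theta)=\det X_\theta(0),\qquad \cA=R+\cS^*\cQ\cS,\qquad \cB=\cS^*\cQ\cT .
\]
By Lemma \ref{lem:red} below, $\Delta(1)\ne0$ means that the consistency equation of the limit game,
\[
(\cA+\cB)\bar u+\cS^*\cQ f=0,
\]
is uniquely solvable. In that case let $\dot{\bar x}=(A+G)\bar x+B\bar u$ with $\bar x(0)=\bar x_0$, and define
\begin{equation}\label{eq:ud}
U_\circ^s=-1_{[s,T]}R^{-1}B^\top P_1\Phi(\cdot,s),\qquad
u_i^d=\bar u+\int U_\circ^s\,d\omega_i(s).
\end{equation}
This is the usual decentralized law, as in \cite{LWZ}, evaluated along the state equation with $x^{(N)}$ replaced by $\bar x$.

\subsection{Asymptotic solvability for Problem (P1)}
For $\mathbf r=(r_1,\dots,r_N)$, define an operator on $\prod_i\U_{r_i}$ by
\[
(\mathbf L_{\mathbf r}u)_i=E_{r_i}\big(Ru_i+\cS_i^*\cQ(\cS u_i+\cT u^{(N)})\big).
\]

\begin{definition}\label{def:as}
Problem (P1) is \emph{asymptotically solvable} if, for each $\bar x_0$, there is $C$ such that for all large $N$ system \eqref{eq:resp} has a solution with
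\begin{equation}\label{eq:bound}
\max_i\|\mu_i\|+\sup_{j,s}\sum_i\|U_{ij}^s\|\le C .
\end{equation}
It is \emph{stably} asymptotically solvable if, in addition, $\sum_i\|u_i\|\le C\sum_i\|(\mathbf L_{\mathbf r}u)_i\|$ for every $\mathbf r=(\tau_{ij}(s))_i$ and every $u\in\prod_i\U_{r_i}$.
\end{definition}

Bound \eqref{eq:bound} is the analogue of the regularity requirement in \cite{HZ}. The definition in \cite{LWZ} states no bound, but its necessity argument needs one to pass to the limit in the rescaled equations.

The \emph{profile} of the signal $\xi_j(s)$ is
\[
\theta^N_{j,s}(t)=\frac1N\#\{i:\tau_{ij}(s)\le t\}.
\]
Let $\Theta$ be the set of all $L^1(0,T)$ limits of sequences $\theta^{N_k}_{j_k,s_k}$ with $N_k\to\infty$.

\begin{theorem}\label{thm:main}
Assume (A1), and let the network for each $N$ satisfy (A2). Problem (P1) is stably asymptotically solvable if and only if
\begin{equation}\tag{C}\label{eq:C}
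\text{\eqref{eq:P1} is solvable on }[0,T]\quad\text{and}\quad\Delta(\theta)\ne0\ \text{ for all }\theta\in\Theta\cup\{1\}.
\end{equation}
If $G=0$, or if all the networks are static, then \eqref{eq:C} is also equivalent to asymptotic solvability.

Under \eqref{eq:C}, the solution obeying \eqref{eq:bound} is unique for each fixed, sufficiently large $C$ and all large $N$. It gives a Nash equilibrium, and
\begin{equation}\label{eq:est}
|\mu_i(t)-\bar u(t)|+|U_{ii}^s(t)-U_\circ^s(t)|+|NU_{ij}^s(t)-\bar U_{ij}^s(t)|=O(1/N)
\end{equation}
uniformly in $i\ne j$, $s$ and almost every $t$. Here
\begin{equation}\label{eq:Ubar}
\bar U_{ij}^s=-1_{[\tau_{ij}(s),T]}R^{-1}B^\top(P_1x+p),\qquad
\dot x=A_1x+Gy-\Upsilon p,\qquad x(\tau_{ij}(s))=\zeta(\tau_{ij}(s)),
\end{equation}
where $(y,\zeta,p)$ solves \eqref{eq:bvp} on $[s,T]$ with $\theta=\theta_{j,s}^N$, $y(s)=I$ and $\zeta(s)=0$. If $\tau_{ij}(s)=\infty$, then $\bar U_{ij}^s=0$.
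\end{theorem}
\textbf{Proof} See Appendix \ref{app:main}. \done

For a constant $\vartheta\in[0,1]$, the substitution $p=P_2y+P_3\zeta$ in \eqref{eq:bvp} gives
\begin{equation}\label{eq:P2}
\left\{\begin{aligned}
\dot P_2&=\vartheta P_2\Upsilon P_2-A_1^\top P_2-P_2(A_1+G)-(P_1+P_3)G+Q\Gamma,&P_2(T)&=-Q_f\Gamma_f,\\
\dot P_3&=\vartheta P_2\Upsilon P_3-A_1^\top P_3-P_3A-(1-\vartheta)P_2\Upsilon P_1,&P_3(T)&=0 .
\end{aligned}\right.
\end{equation}

\begin{corollary}\label{cor:static}
Assume (A1) and (A2), and let the networks be static. Let $\mathcal D$ be the set of limit points, as $N\to\infty$ and $j$ varies, of the fraction of players who observe player $j$. Problem (P1) is asymptotically solvable if and only if \eqref{eq:P1} is solvable on $[0,T]$, $\Delta(1)\neq0$, and \eqref{eq:P2} is solvable on $[0,T]$ for every $\vartheta\in\mathcal D$.
\end{corollary}
\textbf{Proof} Here $\Theta=\{\vartheta1_{[s,T]}:\vartheta\in\mathcal D,\ 0\le s\le T\}$. Where $\theta=0$, the pair $(y,\zeta)$ solves a closed linear system. Hence $\Delta(\vartheta1_{[s,T]})\ne0$ if and only if $X_\vartheta(s)$ is invertible. By the usual linearization of a Riccati equation, this holds for all $s$ if and only if \eqref{eq:P2} is solvable on $[0,T]$. \done

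For the complete network, $\mathcal D=\{1\}$ and $P_3=0$. Then \eqref{eq:P2} is the asymmetric Riccati equation of \cite{HZ,LWZ}, and its solvability implies $\Delta(1)\ne0$. By Section \ref{sec:disc3}, estimate \eqref{eq:est} at $t=s$ recovers the estimates of \cite{LWZ} for both the open-loop and the closed-loop gains.

\begin{corollary}
Assume (A1), (A2) and \eqref{eq:C}, and let $n_i=\#\{j:\tau_{ij}(0)<\infty\}$. The equilibrium of Theorem \ref{thm:main} satisfies
\[
\E\|u_i^*-u_i^d\|^2\le Cn_i/N^2,\qquad \sup_t\E|x^{(N)}(t)-\bar x(t)|^2\le C/N .
\]
\end{corollary}
\textbf{Proof} By \eqref{eq:est} and \eqref{eq:size} below, $\mu_i-\bar u$ and $U_{ij}^s-\delta_{ij}U_\circ^s$ have norm $O(1/N)$. At most $n_i$ of the independent processes $\omega_j$ enter $u_i^*-u_i^d$, which gives the first bound. The second follows from the state equation, since $\E\|(u^d)^{(N)}-\bar u\|^2\le C/N$. \done

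\subsection{Decentralized control for Problem (P2)}
Consider the following condition.

\noindent\textbf{(M)} There are a causal operator $L$ on $\U$ and $c>0$ such that, for all $u\in\U$,
\[
\langle Lu,\cA u\rangle\ge c\|u\|^2\qquad\text{and}\qquad\langle Lu,(\cA+\cB)u\rangle\ge c\|u\|^2 .
\]

\begin{theorem}\label{thm:all}
Assume (A1), that \eqref{eq:P1} is solvable on $[0,T]$, and that $\Delta(1)\ne0$. The following are equivalent.
\begin{enumerate}
\item Condition (M) holds.
\item There are $N_0$ and $C$ such that, for $N\ge N_0$ and every open-loop pattern, the game has a unique Nash equilibrium, and every $\varepsilon$-Nash equilibrium satisfies
\[
\max_i\E\|u_i-u_i^d\|^2\le C(\varepsilon+1/N).
\]
\item For every sequence of open-loop patterns and of $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$, we have $\E\int_0^T|x^{(N)}-\bar x|^2dt\to0$.
\end{enumerate}
Moreover, (M) implies $\Delta(\theta)\ne0$ for every nondecreasing $\theta$. Hence it implies \eqref{eq:C} for every sequence of networks, including those with closed-loop signals.
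\end{theorem}
\textbf{Proof} See Appendix \ref{app:all}. \done

In two cases, (M) reduces to a finite-dimensional test.

\begin{proposition}\label{prop:explicit}
Let \eqref{eq:P1} be solvable on $[0,T]$, and let $G=0$.
\begin{enumerate}
\item If $Q\Gamma$ and $Q_f\Gamma_f$ are symmetric, then (M) holds if and only if \eqref{eq:P2} is solvable on $[0,T]$ for $\vartheta=1$.
\item If $Q\Gamma=0$, put
\[
Y(s)=I-\int_s^T\Phi(T,t)\Upsilon\Phi(T,t)^\top dt\;Q_f\Gamma_f .
\]
Then (M) holds if and only if some $Z\in\mathbb R^{n\times n}$ satisfies $Z^\top Y(s)+Y(s)^\top Z>0$ for all $s\in[0,T]$.
\end{enumerate}
\end{proposition}
\textbf{Proof} See Appendix \ref{app:explicit}. \done

In case 1), the hypothesis of \cite{LWZ} already covers every network satisfying (A2) and every open-loop pattern. In general it does not.

\begin{proposition}\label{prop:ex}
Assume (A1). Let $n=m=2$, $A=G=Q=0$, $B=R=I$, $\eta_f=0$, and
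\[
\sigma=\begin{pmatrix}1\\0\end{pmatrix},\qquad
Q_f=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad
\Gamma_f=\begin{pmatrix}-2&-3\\6&7\end{pmatrix}.
\]
For every $T$ and every choice of the $\lambda_j$, Problem (P1) is asymptotically solvable for the complete network and for the network with no links. For two isolated complete groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, it is asymptotically solvable if and only if $T<2$. If $T>2$ and $\lambda\equiv0$, the two-group game has no Nash equilibrium in $\prod_i\mathscr U_i$ for any sufficiently large even $N$.
\end{proposition}
\textbf{Proof} See Appendix \ref{app:ex}. \done

\subsection{Discussion}
The numbers $\lambda_j$ appear neither in \eqref{eq:C} nor in \eqref{eq:Ubar}. The agreement of open-loop and closed-loop play found in \cite{LWZ} thus persists on all partially nested networks, although the criterion changes with the network.

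Condition (M) explains the change. Suppose that \eqref{eq:P2} is solvable for $\vartheta=1$, and let $P=P_1+P_2$ and $\tilde B=BR^{-1/2}$. Let $\cS_G$ be $\cS$ with $A+G$ in place of $A$. Integrating the derivative of $(\cS h)^\top P\cS_Gu$ gives
\begin{equation}\label{eq:factor}
\langle h,(\cA+\cB)u\rangle=\langle\cM_1h,\cM_2u\rangle,\qquad
\cM_1=R^{1/2}+\tilde B^\top P^\top\cS,\quad \cM_2=R^{1/2}+\tilde B^\top P\cS_G .
\end{equation}
So $L=\cM_1^{-1}\cM_2$ satisfies the second inequality in (M), while $L=I$ satisfies the first. The criterion of \cite{LWZ} supplies a multiplier for each inequality separately. Arbitrary information requires one multiplier for both.

Condition (M) is strictly weaker than strong monotonicity, which is the case $L=I$. For example, replace the terminal data in Proposition \ref{prop:ex} by $Q_f=I$ and $\Gamma_f=\left(\begin{smallmatrix}0&b\\0&0\end{smallmatrix}\right)$. Then $L=\mathrm{diag}(1,1+b^2)$ satisfies (M). However, for $u\equiv(1,1)^\top$ and $b>2+2/T$ we have $\langle u,(\cA+\cB)u\rangle=2T+(2-b)T^2<0$.

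\section{Conclusion}\label{sec:concl}
We have extended the asymptotic solvability criterion for LQ MFGs from global information to partially nested networks. For a well-posed limit game, we have also characterized when all open-loop patterns give the same limit. Closed-loop patterns that are not nested remain open; they include partial observation of the states $x_j$ themselves when $G\ne0$. For nonstatic networks with $G\neq0$, we have proved the necessity of \eqref{eq:C} only for stable asymptotic solvability.

\appendices

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
The operator $\mathbf V=(\lambda_j\cV_{ij})_{i,j}$ is Volterra with a square-integrable kernel, so $I+\mathbf V$ is inverted by its Neumann series. Thus \eqref{eq:strategy} has the unique solution
\[
\gamma=(I+\mathbf V)^{-1}\mu+\sum_k\int(I+\mathbf V)^{-1}U_{\cdot k}^s\,d\xi_k(s).
\]
If $h_j$ vanishes before $\tau_{jk}(s)$ and $\lambda_j=1$, then $\cV_{ij}h_j$ vanishes before $\tau_{ij}(\tau_{jk}(s))\ge\tau_{ik}(s)$. Hence $\mathbf V$ and $(I+\mathbf V)^{-1}$ preserve $\prod_i\U_{\tau_{ik}(s)}$, and each $\gamma_i$ is an affine strategy. When everybody follows $\gamma$, the integrator in \eqref{eq:strategy} is $d\omega_j$, so the outcome is \eqref{eq:outcome}.

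Let player $i$ use $u_i=u_i^*+h$ instead, and put $\nu=u_i-\gamma_i$. The integrator becomes $d\omega_j+\delta_{ij}\lambda_iB\nu\,ds$. Therefore $\gamma_k=u_k^*+\lambda_i\cV_{ki}\nu$ for all $k$, and
\[
h=(I+\lambda_i\cV_{ii})\nu,\qquad \sum_{k\ne i}(u_k-u_k^*)=\cR_ih .
\]
These formulas and (A2) also show that the signals received by player $i$ up to time $t$ are determined by $\mathcal F_t^i$ and its own past controls. By \eqref{eq:cost}, $e_i$ changes from its equilibrium value $e_i^*$ by $\cS_ih$. So $J_i$ changes by
\begin{equation}\label{eq:var}
2\E\langle h,Ru_i^*+\cS_i^*\cQ e_i^*\rangle+\E\langle h,(R+\cS_i^*\cQ\cS_i)h\rangle .
\end{equation}
By \eqref{eq:respa},
\[
Ru_i^*+\cS_i^*\cQ e_i^*=\sum_j\int(RU_{ij}^s+\cS_i^*\cQ e_{ij}^s)\,d\omega_j(s).
\]
By \eqref{eq:respb}, only those $s$ with $\tau_{ij}(s)>t$ contribute at time $t$. The corresponding increments of $\omega_j$ are centered and independent of $\mathcal F_t^i$. Hence the first term of \eqref{eq:var} vanishes for $h\in\mathscr U_i$. The second is nonnegative by assumption. \done

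\section{Proofs for Results in Section \ref{sec:large}}

\subsection{Reduction to the mean response}
Suppose that \eqref{eq:P1} is solvable on $[0,T]$, and put $\cM=R^{1/2}+\tilde B^\top P_1\cS$, where $\tilde B=BR^{-1/2}$. Completing the square gives $\cA=\cM^*\cM$. Both $\cM$ and $\cM^{-1}$ are causal, so in particular $\cA$ is coercive. The optimal LQ response $U_\circ^s$ satisfies
\begin{equation}\label{eq:own}
E_s(\cA U_\circ^s+\cS^*\cQ\phi_s)=0 .
\end{equation}
Write $\cM^{-*}=(\cM^*)^{-1}$ and define
\[
\cK=-\cM^{-*}\cB\cM^{-1},\qquad b_s=-\cM^{-*}(\cB U_\circ^s+\cS^*\cQ\psi_s).
\]
A causal operator, applied pathwise, preserves $\mathscr U_i$. Let $\Pi$ be the orthogonal projection onto $\U_r$ or onto $\mathscr U_i$. Since $\cM$ maps the range of $\Pi$ onto itself, for $u,g$ in that range and any $u'$ we have
\begin{equation}\label{eq:proj}
\Pi(\cA u+\cB u')=g\quad\Longleftrightarrow\quad \cM u=\Pi(\cK\cM u'+\cM^{-*}g).
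\end{equation}
For the same reason, $\Pi\cM^{-*}\Pi=\Pi\cM^{-*}$.

\begin{lemma}\label{lem:red}
The operator $\cK$ is compact on $\U$ and bounded from $\U$ to $L^\infty$. Let $\theta$ vanish on $[0,s)$, and let $a\in\mathbb R^n$. The solutions of
\begin{equation}\label{eq:mean}
v=\theta(\cK v+b_sa)
\end{equation}
correspond bijectively to the solutions of \eqref{eq:bvp} on $[s,T]$ with $(y,\zeta)(s)=(a,0)$. Under this correspondence,
\begin{equation}\label{eq:K}
\cK v+b_sa=-\tilde B^\top(P_1\zeta+p)\quad\text{on }[s,T].
\end{equation}
In particular, $I-\theta\cK$ is invertible if and only if $\Delta(\theta)\ne0$.
\end{lemma}
\textbf{Proof} Take any $v\in\U_s$ and put $u=\cM^{-1}v+U_\circ^sa$. Let $\dot z=Az+Bu$ and $\dot y=(A+G)y+Bu$, with $z(s)=y(s)=a$, and let $\zeta=y-z$. Extend these paths by zero before $s$. Then $Bu=\tilde Bv-\Upsilon P_1z$, so
\begin{equation}\label{eq:forward}
\dot y=(A_1+G)y+\Upsilon P_1\zeta+\tilde Bv,\qquad\dot\zeta=A\zeta+Gy .
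\end{equation}
Let $p$ solve the last equation of \eqref{eq:bvp}.

Let $h\in\U_s$ minimize $\langle h,Rh\rangle+\langle e,\cQ e\rangle$, where
\[
e=\cS h+\cT u+\psi_sa=\cS h+\zeta-\boldsymbol\Gamma y .
\]
By \eqref{eq:proj}, $\cM h=E_s(\cK v+b_sa)$. On the other hand, $x=\cS h+\zeta$ obeys $\dot x=Ax+Gy+Bh$. This is a standard tracking problem, with solution $h=-R^{-1}B^\top(P_1x+p)$ on $[s,T]$. Hence $\cM h=-\tilde B^\top(P_1\zeta+p)$ there, which proves \eqref{eq:K} for every $v\in\U_s$.

The case $s=0$, $a=0$ gives the mapping properties of $\cK$. Equation \eqref{eq:mean} now reads $v=-\theta\tilde B^\top(P_1\zeta+p)$, which turns \eqref{eq:forward} into \eqref{eq:bvp}. Conversely, this formula recovers $v$ from a solution of \eqref{eq:bvp}. The last assertion follows from the case $s=0$, $a=0$ and the Fredholm alternative. \done

Since $\cA+\cB=\cM^*(I-\cK)\cM$, the operator $\cA+\cB$ is invertible exactly when $\Delta(1)\neq0$.

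\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Step 1: bounds for the reactions.} Give kernels the norm $\|U\|_*=\sup_{j,s}\sum_i\|U_{ij}^s\|$. The operators $\cV_{ii}$ and $\sum_{k\ne i}\cV_{ki}$ have norm at most $\sqrt T|B|\,\|U\|_*$. Split $[0,T]$ into intervals of length $\delta$, where $\sqrt\delta\,|B|\,\|U\|_*\le1/2$. Then $\cV_{ii}$ is block triangular, and its diagonal blocks have norm at most $1/2$. This bounds $(I+\cV_{ii})^{-1}$ in terms of $\|U\|_*$. Consequently, the map $U\mapsto(\cR_i)_i$ in \eqref{eq:react} is bounded and Lipschitz on bounded sets, for the norm $\max_i\|\cR_i\|$ and uniformly in $N$.

\emph{Step 2: the system with frozen reactions.} Assume \eqref{eq:C} in Steps 2--4. The profiles are nondecreasing, so they are precompact in $L^1$ by Helly's theorem. Because $\cK$ maps into $L^\infty$, the operator $\theta\cK$ depends continuously in norm on the profile $\theta\in L^1$. By Lemma \ref{lem:red} and \eqref{eq:C}, the operators $(I-\theta\cK)^{-1}$ are therefore uniformly bounded for $\theta=1$ and for all $\theta=\theta_{j,s}^N$ with $N$ large.

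Let $\mathbf r=0$ or $\mathbf r=(\tau_{ij}(s))_i$, and let $\theta$ be the corresponding profile. Regard the $\cR_i$ as arbitrary operators of norm at most $\varrho$, where $\varrho\ge1$. We claim that, for $N\ge N_0(\varrho)$, the equation $\mathbf L_{\mathbf r}u=g$ has a unique solution, and that
\begin{equation}\label{eq:inv}
\|u_i\|\le C_0\Big(\|g_i\|+\frac1N\sum_k\|g_k\|\Big)
\end{equation}
with $C_0$ independent of $\varrho$.

First take $\cR_i=-I$, so that $\cS_i=\cS$. By \eqref{eq:proj}, the equation for $v_i=\cM u_i$ is $v_i=E_{r_i}(\cK v^{(N)}+\cM^{-*}g_i)$. Averaging gives
\[
v^{(N)}=(I-\theta\cK)^{-1}\frac1N\sum_kE_{r_k}\cM^{-*}g_k ,
\]
and the claim follows in this case. For general $\cR_i$, the $i$th equation changes by a term of norm at most $C(1+\varrho)N^{-1}(\|u_i\|+\|u^{(N)}\|)$. For large $N$, a Neumann series in the norm $\sum_i\|u_i\|$ gives unique solvability and $\sum_i\|u_i\|\le C\sum_i\|g_i\|$. Moving the perturbation to the right-hand side and using the first case then gives \eqref{eq:inv}.

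\emph{Step 3: the fixed point.} Let $U[\cR]$ solve \eqref{eq:respb} with frozen reactions $\cR=(\cR_i)_i$. It is Borel in $s$, because $E_r$ is strongly continuous in $r$, the inverses are uniformly bounded, and the $\tau_{ij}$ are monotone. For $N\ge N_0(\varrho)$, \eqref{eq:inv} gives
\begin{equation}\label{eq:size}
\|U_{ij}^s[\cR]\|+\|e_{ij}^s[\cR]\|\le C_1(\delta_{ij}+1/N)
\end{equation}
with $C_1$ independent of $\varrho$. The difference $U_{\cdot j}^s[\cR]-U_{\cdot j}^s[\cR']$ solves $\mathbf L_{\mathbf r}u=g$ with
\[
g_i=-N^{-1}E_{r_i}(\cR_i-\cR_i')^*\cT^*\cQ e_{ij}^s[\cR'] .
\]
Hence
\begin{equation}\label{eq:lip}
\|U_{ij}^s[\cR]-U_{ij}^s[\cR']\|\le\frac CN\Big(\delta_{ij}+\frac1N\Big)\max_k\|\cR_k-\cR_k'\| .
\end{equation}
By \eqref{eq:size} and Step 1, the reactions generated by $U[\cR]$ are bounded by some $\varrho_1$ independent of $\varrho$. Take $\varrho\ge\varrho_1$. The map sending $\cR$ to these new reactions preserves the ball of radius $\varrho$, and by \eqref{eq:lip} it has Lipschitz constant $O(1/N)$. For large $N$ it has a unique fixed point, which solves \eqref{eq:respb}. Step 2 with $\mathbf r=0$ then solves \eqref{eq:respa}.

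Bound \eqref{eq:bound} and stability follow from \eqref{eq:inv} and \eqref{eq:size}. By Step 1, any solution obeying \eqref{eq:bound} has its reactions in a fixed ball, so enlarging $\varrho$ proves uniqueness. Finally, $R+\cS_i^*\cQ\cS_i=\cA+O(1/N)$ is coercive for large $N$, so Theorem \ref{thm:finite} applies.

\emph{Step 4: the estimates.} Fix $j$ and $s$, let $r_i=\tau_{ij}(s)$, and put $W_i=N(U_{ij}^s[-I]-\delta_{ij}U_\circ^s)$. By \eqref{eq:own},
\begin{equation}\label{eq:W}
E_{r_i}\big(\cA W_i+\cB W^{(N)}+\cB U_\circ^s+\cS^*\cQ\psi_s\big)=0 .
\end{equation}
With $V=\cM W^{(N)}$, \eqref{eq:proj} gives $\cM W_i=E_{r_i}(\cK V+b_s)$, and so $V=\theta_{j,s}^N(\cK V+b_s)$. By Lemma \ref{lem:red}, $\cM W_i=-E_{r_i}\tilde B^\top(P_1\zeta+p)$. Setting $x=\cS W_i+\zeta$ shows that $W_i$ is the function in \eqref{eq:Ubar}. Now \eqref{eq:lip} with $\cR'=-I$ gives the kernel estimates in \eqref{eq:est} in the $L^2$ norm. The estimate for $\mu_i$ follows in the same way, since $\mu_i=\bar u$ solves \eqref{eq:respa} when $\cR_i=-I$.

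To pass to $L^\infty$, note that $\cS^*$ and $\cT^*$ map boundedly into $L^\infty$. So do $\cV_{ii}^*$ and $\sum_{k\ne i}\cV_{ki}^*$, with norm at most $|B|\,\|U\|_*$. Hence
\[
\cR_i^*=\lambda_i\sum_{k\ne i}\cV_{ki}^*-\cV_{ii}^*\cR_i^*
\]
maps into $L^\infty$ with a uniform bound. On $[r_i,T]$ we have
\[
R\big(U_{ij}^s-U_{ij}^s[-I]\big)=-(\cS_i-\cS)^*\cQ e_{ij}^s-\cS^*\cQ\big(e_{ij}^s-e_{ij}^s[-I]\big).
\]
By \eqref{eq:size} and \eqref{eq:lip}, both terms are $O(N^{-1}(\delta_{ij}+N^{-1}))$ in $L^\infty$. The same argument applies to $\mu_i$. This proves \eqref{eq:est}.

\emph{Step 5: necessity of \eqref{eq:P1} and of $\Delta(1)\neq0$.} From now on assume asymptotic solvability. By Step 1, $\|\cS_i-\cS\|\le C/N$. Fix $s$. Any weak limit point $U$ of $U_{11}^s$ lies in $\U_s$ and satisfies $E_s(\cA U+\cS^*\cQ\phi_s)=0$. This says that the system
\[
\dot x=Ax-\Upsilon q,\qquad\dot q=-Qx-A^\top q,\qquad q(T)=Q_fx(T)
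\]
has a matrix solution with $x(s)=I$. Let $(x_*,q_*)$ be its solution with $x_*(T)=I$. Then $x_*(s)x(T)=I$, so $x_*(s)$ is invertible. As $s$ is arbitrary, $P_1=q_*x_*^{-1}$ solves \eqref{eq:P1} on $[0,T]$.

Next, average \eqref{eq:respa} over $i$, take weak limits for $\bar x_0=a$ and for $\bar x_0=0$, and subtract. We obtain $u$ with $(\cA+\cB)u+\cS^*\cQ(\phi_0+\psi_0)a=0$. Then $v=\cM(u-U_\circ^0a)$ solves \eqref{eq:mean} with $\theta=1$ and $s=0$. For $\theta=1$, the variable $\zeta$ does not enter the equations for $y$ and $p$. Thus $X_1(0)$ is block triangular, with lower diagonal block $e^{-AT}$. By Lemma \ref{lem:red}, its upper diagonal block has every $a$ in its range. Hence $\Delta(1)\ne0$.

\emph{Step 6: necessity under stability.} Let $\theta_{j,s}^N\to\theta$ along a subsequence, where $j$ and $s$ may depend on $N$. Suppose that $\Delta(\theta)=0$, and choose $v\ne0$ with $v=\theta\cK v$. Put $r_i=\tau_{ij}(s)$ and $u_i=\cM^{-1}E_{r_i}\cK v$. Then $u^{(N)}\to\cM^{-1}v\ne0$, and $E_{r_i}(\cA u_i+\cB\cM^{-1}v)=0$ by \eqref{eq:proj}. Therefore $\max_i\|(\mathbf L_{\mathbf r}u)_i\|\to0$, while $N^{-1}\sum_i\|u_i\|\ge\|u^{(N)}\|$ stays away from zero. This contradicts stability.

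\emph{Step 7: necessity without stability.} Take the same subsequence, and assume also that $s\to s_0$. Define $W_i$ and $V$ as in Step 4, but from the given solution $U$. By \eqref{eq:bound}, $V$ and $\sum_i\|e_{ij}^s\|$ are bounded. Equation \eqref{eq:W} now holds with right-hand side $g_i=-NE_{r_i}(\cS_i-\cS)^*\cQ e_{ij}^s$, and $N^{-1}\sum_i\|g_i\|\le C/N$. Hence
\[
V=\theta_{j,s}^N(\cK V+b_s)+O(1/N).
\]
The operator $\cK$ is compact and $b_s$ is continuous in $s$. So a weak limit point of $V$ solves $V=\theta(\cK V+b_{s_0})$. By Lemma \ref{lem:red}, system \eqref{eq:bvp} has a solution with $(y,\zeta)(s_0)=(I,0)$. By \eqref{eq:forward}, this solution is bounded independently of $\theta$ and $s_0$.

If $G=0$, then this solution has $\zeta\equiv0$, and $X_\theta(s_0)$ is block triangular. As in Step 5, it is invertible. Since $\theta=0$ on $[0,s_0)$, we get $\Delta(\theta)\ne0$.

If the networks are static, fix $\vartheta\in\mathcal D$ and apply the above for each fixed $s_0$. On the maximal interval of existence of \eqref{eq:P2} we have $P_2(s_0)=p(s_0)$, so $P_2$ is bounded there. Then $P_3$ solves a linear equation with bounded coefficients and is also bounded. Hence \eqref{eq:P2} is solvable on $[0,T]$. It follows that $X_\vartheta(s)$ is invertible for all $s$, and so $\Delta\neq0$ on $\Theta$. \done

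\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}

\emph{A consequence of (M).} Let $u$ be a square-integrable $\U$-valued random variable, and let $u'$ be any conditional expectation of $u$. Under (M), for $\alpha\in[0,1]$,
\begin{equation}\label{eq:coerc}
\E\langle Lu,\cA u+\alpha\cB u'\rangle
=\E\langle L(u-u'),\cA(u-u')\rangle+\E\langle Lu',(\cA+\alpha\cB)u'\rangle\ge c\,\E\|u\|^2 .
\end{equation}

A nondecreasing $\theta$ agrees almost everywhere with the distribution function of a random time $r\in[0,T]$. Suppose that $v=\theta\cK v$, and put $u=\cM^{-1}E_r\cK v$. Then $\E u=\cM^{-1}v$ and $E_r(\cA u+\cB\E u)=0$. Since $Lu\in\U_r$, \eqref{eq:coerc} gives $u=0$, and so $v=0$. Thus $\Delta(\theta)\neq0$. This proves the last assertion, without using the hypothesis $\Delta(1)\neq0$.

\emph{The first-order conditions.} Fix an open-loop pattern. Let $\Pi_i$ be the projection onto $\mathscr U_i$, and put
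\[
F_i(u)=\Pi_i\big(Ru_i+(\cS+N^{-1}\cT)^*\cQ e_i\big),
\]
with $e_i$ as in \eqref{eq:cost}. For large $N$, the cost $J_i$ is uniformly strongly convex in $u_i$, with bounded Hessian and gradient $2F_i(u)$. So the largest gain available to player $i$ lies between two positive constant multiples of $\E\|F_i(u)\|^2$.

By (A1) and the definition of $\bar u$, the expression inside $\Pi_i$ at $u=u^d$ differs from
\[
\int(\cA U_\circ^s+\cS^*\cQ\phi_s)\,d\omega_i(s)
\]
by a term of mean square $O(1/N)$. By \eqref{eq:own}, the value of this integral at time $t$ involves only increments of $w_i$ after $t$, so $\Pi_i$ annihilates it. Hence, for every pattern,
\begin{equation}\label{eq:res}
\E\|F_i(u^d)\|^2\le C/N .
\end{equation}

\emph{1) implies 2).} On the Hilbert space $\prod_i\mathscr U_i$, define $(\mathbf G_\alpha u)_i=\Pi_i(\cA u_i+\alpha\cB u^{(N)})$. Apply \eqref{eq:coerc} to the control of a uniformly chosen player. Since $Lu_i\in\mathscr U_i$, we obtain $\|\mathbf G_\alpha u\|\ge c\|u\|/\|L\|$ for all $\alpha\in[0,1]$. The operator $\mathbf G_0$ is coercive, so $\mathbf G_1$ is invertible by the method of continuity.

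The linear part of $F$ is $\mathbf G_1+O(1/N)$. For large $N$ it therefore has a bounded inverse, uniformly over all patterns. So $F$ has a unique zero, which is the unique Nash equilibrium.

Let $u$ be an $\varepsilon$-Nash equilibrium and put $h=u-u^d$. By \eqref{eq:res}, $\E\|F_i(u)-F_i(u^d)\|^2\le C(\varepsilon+1/N)$ for every $i$. Consequently
\[
\E\|h^{(N)}\|^2\le\frac1N\sum_i\E\|h_i\|^2\le C(\varepsilon+1/N).
\]
The $i$th equation and the coercivity of $\cA$ now give the same bound for $\E\|h_i\|^2$.

\emph{2) implies 3).} This follows from the state equation and $\E\|(u^d)^{(N)}-\bar u\|^2\le C/N$.

\emph{3) implies 1).} Suppose that (M) fails. Let $\mathfrak X$ be the Banach space of self-adjoint operators on $\U$ of the form $\alpha I+{}$compact. Write $\mathrm{Sym}$ for the self-adjoint part. The pairs
\[
\big(\mathrm{Sym}\,L^*\cA,\ \mathrm{Sym}\,L^*(\cA+\cB)\big),\qquad L=\alpha R^{-1}+\ell,\quad\alpha\in\mathbb R,\quad\ell\text{ compact and causal},
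\]
form a subspace of $\mathfrak X^2$ that misses the open convex cone of pairs of coercive operators. By the Hahn--Banach theorem, a nonzero pair $(\varphi_1,\varphi_0)$ of positive functionals annihilates this subspace.

On compact operators, $\varphi_k=\mathrm{tr}(\Sigma_k\,\cdot)$ for some trace-class $\Sigma_k\ge0$. If $\Sigma_0=\Sigma_1=0$, then the choice $L=R^{-1}$ gives $\varphi_1(I)+\varphi_0(I)=0$, and both functionals vanish. Hence $\Sigma_0+\Sigma_1\ne0$.

Take independent centered Gaussian elements $\rho_0,\rho_1,\rho_2,\dots$ of $\U$, independent of all initial states and Brownian motions. Let $\rho_0$ have covariance $\Sigma_0$, and let the others have covariance $\Sigma_1$. For $i\geq1$, put $\chi_i=\rho_i+\rho_0$ and $g_i=\cA\chi_i+\cB\rho_0$. The annihilation property says that
\[
\E\langle\ell\chi_i,g_i\rangle=\E\langle\ell\rho_i,\cA\rho_i\rangle+\E\langle\ell\rho_0,(\cA+\cB)\rho_0\rangle=0
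\]
for every compact causal $\ell$. Choose $\ell=a\langle b,\cdot\rangle$, with $b$ supported in $[0,t]$ and $a$ in $[t,T]$. Then $E_tg_i$ is uncorrelated with $1_{[0,t]}\chi_i$. Being jointly Gaussian, they are independent.

Let $\mathcal F_t^i$ be generated by $x_{i0}$, $w_i|_{[0,t]}$ and $1_{[0,t]}\chi_i$. This is an open-loop pattern, and $\chi_i\in\mathscr U_i$. The process $g_i$ is orthogonal to all simple adapted processes, so
\begin{equation}\label{eq:sunspot}
\Pi_i(\cA\chi_i+\cB\rho_0)=0,\qquad\E\|\chi_i\|^2>0 .
\end{equation}
Since $\E\|\chi^{(N)}-\rho_0\|^2=O(1/N)$, \eqref{eq:res} and \eqref{eq:sunspot} show that $u_i=u_i^d+\chi_i$ is an $O(1/N)$-Nash equilibrium. Under it, $x^{(N)}-\bar x\to\cS_G\rho_0$ in mean square.

If this limit vanished, then $B\rho_0=0$ and hence $\cB\rho_0=0$. The coercivity of $\cA$ would then contradict \eqref{eq:sunspot}. So 3) fails. \done

\subsection{Proof of Proposition \ref{prop:explicit}}\label{app:explicit}
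1) If (M) holds, then $\Delta(1_{[s,T]})\ne0$ for all $s$, so \eqref{eq:P2} is solvable for $\vartheta=1$. Conversely, $P=P_1+P_2$ solves a standard Riccati equation with symmetric weights, so it is symmetric. Then $\cM_1=\cM_2$ in \eqref{eq:factor}, and $L=I$ satisfies (M).

2) Let $\cC v=\int_0^T\Phi(T,t)\tilde Bv(t)dt$ and $D=Q_f\Gamma_f$. By \eqref{eq:K},
\[
\cK=\cC^*D\cC,\qquad Y(s)=I-\cC E_s\cC^*D .
\]
Suppose that (M) fails, and take $\chi_1$ and $\rho_0$ as in \eqref{eq:sunspot}. Put $\beta=\cC\cM\rho_0$. By \eqref{eq:proj}, $\cM\chi_1=\Pi_1\cC^*D\beta$, so $\E|\beta|^2>0$. For $t<T$, let $\Xi(t)$ be the covariance of $\E[\beta|\mathcal F_t^1]$. Set $\Xi(0-)=0$ and $\Xi(T)=\E\beta\beta^\top$, so that $\Xi$ is nondecreasing. Since $\rho_1$ is independent of $\beta$,
\[
\Xi(T)=\E\big[(\cC\cM\chi_1)\beta^\top\big]=\int_0^T\dot Y(t)\Xi(t)dt=\int_{[0,T]}(I-Y(s))\,d\Xi(s).
\]
Thus $\int Y\,d\Xi=0$ with $d\Xi\ne0$. If $Z$ existed, then $\mathrm{tr}\big(Z^\top\int Y\,d\Xi\big)$ would be positive. So no such $Z$ exists.

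Conversely, suppose that no $Z$ exists. By separation, $0$ lies in the convex hull of the compact set $\{Y(s)aa^\top:|a|=1,\ 0\le s\le T\}$. Hence $\sum_kY(s_k)\Xi_k=0$ for finitely many times $s_k$ and nonzero matrices $\Xi_k\ge0$.

Take independent centered Gaussian vectors $\beta_k$ with covariances $\Xi_k$, and let $\beta=\sum_k\beta_k$. Let $\Pi$ be the projection for the filtration that reveals $\beta_k$ at time $s_k$. Put
\[
v=\Pi\cC^*D\beta=\sum_kE_{s_k}\cC^*D\beta_k,\qquad v'=\E[v|\beta].
\]
Then $\cC v=\beta-\sum_kY(s_k)\beta_k$, and the last sum is uncorrelated with $\beta$. So $\cC v'=\beta\neq0$ and $v=\Pi\cK v'$. By \eqref{eq:proj}, the nonzero adapted process $u=\cM^{-1}v$ satisfies $\Pi(\cA u+\cB\E[u|\beta])=0$. This is incompatible with \eqref{eq:coerc}, so (M) fails. \done

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}
All three networks are static and satisfy (A2). Let $H_\vartheta=Q_f(I-\vartheta\Gamma_f)$. By \eqref{eq:P1} and \eqref{eq:P2},
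\[
P_1(t)+\vartheta P_2(t)=H_\vartheta\big(I+(T-t)H_\vartheta\big)^{-1},\qquad
H_1=\begin{pmatrix}6&6\\-6&-6\end{pmatrix},\qquad
H_{1/2}=\begin{pmatrix}4&3\\-3&-5/2\end{pmatrix}.
\]
The matrix $H_1$ is nilpotent, and \eqref{eq:P2} is linear for $\vartheta=0$. The eigenvalues of $H_{1/2}$ are $2$ and $-1/2$. Corollary \ref{cor:static} now gives the assertions on asymptotic solvability.

Let $T>2$ and let $N$ be even. Suppose that the open-loop two-group game has an equilibrium. Its first-order condition is
\[
u_i(t)=-(I-\Gamma_f/N)^\top Q_f\,\E[x_i(T)-\Gamma_fx^{(N)}(T)\,|\,\mathcal F_t^i].
\]
For the first group, let $\mathcal F_t$ be the common filtration, $y$ the centered average state, and $\bar w$ the average Brownian motion. Put $M_t=\E[y(T)|\mathcal F_t]$. The states of the second group are independent of $\mathcal F_T$. Hence, with $H=(I-\Gamma_f/N)^\top H_{1/2}$,
\[
dy=-HM_t\,dt+\sigma d\bar w,\qquad (I+(T-t)H)M_t=y(t).
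\]
It follows that $(I+(T-t)H)\,dM_t=\sigma d\bar w$.

For large $N$, the matrix $H$ has a real eigenvalue $-\kappa$ near $-1/2$, with a left eigenvector $l$ near $(2,3)^\top$. Then $\kappa T>1$, $l^\top\sigma\ne0$, and
\[
(1-\kappa(T-t))\,d(l^\top M_t)=l^\top\sigma\,d\bar w .
\]
Since $(1-\kappa(T-t))^{-2}$ is not integrable on $[0,T]$, the square-integrable martingale $l^\top M$ has infinite quadratic variation. This is a contradiction. \done

\end{document}
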